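\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A one-step proof of consensus in the cooperate-defect model
on a complete network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Rajtmajer, Griffin,
Mikesell and Squicciarini: when $n\ge 2$ players of a prisoner's
dilemma on a complete graph imitate their better-paid peers in
proportion to the payoff gap, all strategies converge to the least
cooperative initial strategy. The least cooperative player earns the
most, so she receives at least a share $1/(n-1)$ of every imitator's
weight. For any step size $0<\epsilon\le 1$, each round therefore
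removes at least a fraction $\epsilon/(n-1)$ of every player's distance
to her. We also recover the neutral stability of consensus states on an
arbitrary finite graph by a standard averaging argument.
\end{abstract}

\section{Introduction}
Members of an online community can see which kinds of conduct are
rewarded, and they may copy them. In this way the behavior of one
abusive participant can become the behavior of a group.

Rajtmajer, Griffin, Mikesell and Squicciarini \cite{RGMS14} model this
process as a prisoner's dilemma on a graph. Their convergence theorem
\cite[Theorem 5.2]{RGMS14} says that on a complete graph every strategy
tends to the least cooperative one present at the start.

In this paper we prove that theorem by examining a single round of play
and a single imitation weight. The key fact is that the largest of
$n-1$ numbers with sum $1$ is at least $1/(n-1)$. The proof relies on
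no outside result. It covers every prisoner's dilemma, every initial
state (ties included) and every step size in $(0,1]$, and it gives a
geometric rate.

The authors of \cite{RGMS14} also single out as a main result their
Proposition 5.1, on the neutral stability of consensus in an arbitrary
network. We include a direct proof of it. Our two proofs can be read
independently.

We first compare our argument with earlier ones. We then describe the
model, fix notation, and treat arbitrary networks and complete networks
in turn.

\section{Related Work}
The model and both statements come from \cite{RGMS14}; see also
\cite{RGMS15}. So does the idea that, on a complete graph, payoffs are
ranked in the reverse order of cooperation. The convergence argument in
\cite{RGMS14} is brief, but it leaves out two steps. It justifies the
ranking of total payoffs by head-to-head payoffs alone, which is not
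enough (Remark~\ref{rem:ranking}). It then passes from the fact that
strategies decrease to the value of their limit, without excluding a
limit above the minimum. We supply the first step with one identity.
The second does not arise in our proof, since we bound the distance to
the minimum directly.

The closest later work we know is by Griffin, Rajtmajer, Squicciarini
and Belmonte \cite{GRSB19}, who give a consensus criterion for these
dynamics on general graphs and obtain consensus within cliques for the
prisoner's dilemma. To prove the criterion (their Lemma 3.4 and
Theorem 3.6), they order the players so that the updates are triangular
stochastic matrices, split off a block, expand a $T$-fold product,
discard terms by nilpotency, and estimate a binomial tail. Tied leaders
and a changing pattern of imitation require a modification of that
proof (their Corollary 3.8). To apply the criterion to the complete
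graph, one must still check the payoff ranking and that the minimum
stays fixed. Our proof keeps those two checks and replaces all of the
matrix analysis by one inequality. Their method, unlike our estimate,
also applies when some players do not see the leader.

That averaging leads to agreement when everyone gives weight to a
common individual is a classical idea from the theory of Markov chains.
It appears as a positive-column condition in DeGroot \cite{DeGroot74},
and Hegselmann and Krause \cite{HK02} treat time-dependent weights. Our
contribution is to notice that in the present model the weight on the
leader has an immediate uniform lower bound.

Finally, our stability proof is the standard observation that averaging
does not enlarge a convex hull. This is \cite[Proposition 3.5]{GRSB19}
for the discrete dynamics, and Motsch and Tadmor \cite{MT14} use it for
continuous opinion dynamics. We claim no novelty for it.

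\section{Problem Statement}
Users occupy the vertices of a fixed graph, and a user's strategy is
her probability of cooperating. In each round she plays against all of
her neighbors and adds up her expected payoffs. She then moves toward
the neighbors who earned more than she did, weighting each by the
amount of the excess. All users revise at the same time.

We ask whether a community that is close to agreement stays close to
it, and which strategy prevails when everyone interacts with everyone
else.

\section{Preliminaries}
Let $G$ be a simple graph on $\{1,\dots,n\}$, and let $N(i)$ be the set
of neighbors of $i$. A state is a vector $\mathbf{x}\in[0,1]^n$ of
cooperation probabilities. Given the real payoff matrix
\[
\mathbf{A}=\begin{bmatrix} a & b\\ c & d\end{bmatrix},
\]
strategy $p$ earns against strategy $q$ the amount
\begin{multline*}
u(p,q)=apq+bp(1-q)\\ +c(1-p)q+d(1-p)(1-q).
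\end{multline*}
We call $\mathbf{A}$ a \emph{prisoner's dilemma} if $c>a>d>b$. This
includes the case $c>a>d>0>b$ of \cite{RGMS14}. Expanding $u$ gives
\begin{align}
u(q,p)-u(p,q)&=(p-q)(c-b),\label{eq:mutual}\\
u(q,r)-u(p,r)&=(p-q)\,g(r),\label{eq:third}
\end{align}
where $g(r)=(c-a)r+(d-b)(1-r)$. In a prisoner's dilemma, $c-b>0$ and
$g>0$ on $[0,1]$.

Player $i$ earns $P_i=\sum_{k\in N(i)}u(x_i,x_k)$. With
$z_+=\max\{z,0\}$, the weight she gives to $j\in N(i)$ is
\begin{equation}
\kappa_{ij}=\frac{(P_j-P_i)_+}{\sum_{k\in N(i)}(P_k-P_i)_+},
\label{eq:kappa}
\end{equation}
read as $0$ when the denominator vanishes. Her weights sum to $1$ if
some neighbor earns more than she does, and otherwise they are all
zero. Put
\[
f_i(\mathbf{x})=\sum_{j\in N(i)}\kappa_{ij}\,(x_j-x_i).
\]
Counting time in rounds, the dynamics are
\begin{equation}
x_i(t+1)=x_i(t)+\epsilon f_i(\mathbf{x}(t)).
\label{eq:update}
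\end{equation}
Throughout, $0<\epsilon\le1$; in \cite{RGMS14}, $\epsilon$ is small.

The stability analysis in \cite{RGMS14} concerns the continuous
dynamics
\begin{equation}
\dot x_i=f_i(\mathbf{x}).
\label{eq:flow}
\end{equation}
Since $f_i$ can be discontinuous, a \emph{solution} of \eqref{eq:flow}
means a locally absolutely continuous curve, starting in $[0,1]^n$,
that satisfies the equation at almost every time. Our statements about
\eqref{eq:flow} apply to every solution on its interval of definition.

\section{Stability and Convergence of Strategies}

\subsection{Consensus States on an Arbitrary Network}

\begin{definition}
Following \cite{RGMS14}, a state $\mathbf{x}^*=(s,\dots,s)$ is called a
\emph{Type 1 equilibrium}.
\end{definition}

\begin{proposition}\label{prop:stable}
For any $G$ and any $\mathbf{A}$, along every solution of
\eqref{eq:update} or \eqref{eq:flow} the largest strategy never
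increases and the smallest never decreases. Hence, for each Type 1
equilibrium $\mathbf{x}^*$, the distance
$\|\mathbf{x}(t)-\mathbf{x}^*\|_\infty$ never increases, and
$\mathbf{x}^*$ is Lyapunov stable.
\end{proposition}

\begin{IEEEproof}
Under \eqref{eq:update}, each new strategy is a convex combination of
old ones, which gives the first claim.

Under \eqref{eq:flow}, the function $M=\max_i x_i$ is locally
absolutely continuous. For almost every $t>0$, the derivative
$\dot M(t)$ exists and \eqref{eq:flow} holds. At such a time choose $i$
with $x_i(t)=M(t)$. Then $M-x_i$ has a minimum at $t$, so
$\dot M(t)=f_i(\mathbf{x}(t))\le0$. Thus $M$ never increases. The
argument for the smallest strategy is symmetric.

The second claim follows because $\|\mathbf{x}-\mathbf{x}^*\|_\infty$
is the larger of $\max_i x_i-s$ and $s-\min_i x_i$.
\end{IEEEproof}

\begin{remark}
Proposition 5.1 of \cite{RGMS14} assumes that some weight is positive
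at $\mathbf{x}^*$, which we do not need. Its proof reads neutral
stability as a condition on the eigenvalues of the linearization
$\mathbf{J}$, where
\[
(\mathbf{J}\mathbf{v})_i=\sum_{j\in N(i)}
\kappa_{ij}(\mathbf{x}^*)(v_j-v_i).
\]
Averaging gives this form as well. Each entry of
$\mathbf{v}+\mathbf{J}\mathbf{v}$ is a convex combination of entries of
$\mathbf{v}$. So every eigenvalue satisfies $|1+\lambda|\le1$, and
therefore $\operatorname{Re}\lambda\le0$.
\end{remark}

\subsection{Convergence on the Complete Network}

\begin{theorem}\label{thm:main}
Let $G$ be complete with $n\ge2$, let $\mathbf{A}$ be a prisoner's
dilemma, and let $0<\epsilon\le1$. Take any $\mathbf{x}(0)\in[0,1]^n$
and put $m=\min_i x_i(0)$. Under \eqref{eq:update}, for all $i$ and all
$t\ge1$,
\[
0\le x_i(t)-m\le\Bigl(1-\frac{\epsilon}{n-1}\Bigr)^{t}(x_i(0)-m).
\]
In particular, every strategy converges to $m$.
\end{theorem}

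\begin{IEEEproof}
Consider any state $\mathbf{x}$ with smallest entry $x_\ell=m$. Two
players $i\ne j$ meet each other and otherwise have the same opponents,
so \eqref{eq:mutual} and \eqref{eq:third} give
\begin{equation}
P_j-P_i=(x_i-x_j)\Bigl(c-b+\sum_{k\ne i,j}g(x_k)\Bigr).
\label{eq:ranking}
\end{equation}
The last factor is positive. Hence nobody earns more than $\ell$, and
$\kappa_{ij}>0$ exactly when $x_j<x_i$.

If $x_i>m$, the $n-1$ weights of player $i$ sum to $1$, and by
\eqref{eq:kappa} none exceeds $\kappa_{i\ell}$. Thus
$\kappa_{i\ell}\ge1/(n-1)$. Now $-f_i(\mathbf{x})$ is a weighted
average of gaps $x_i-x_j\in(0,x_i-m]$, in which the gap
$x_i-x_\ell=x_i-m$ has weight $\kappa_{i\ell}$. Therefore
\begin{equation}
\frac{x_i-m}{n-1}\le -f_i(\mathbf{x})\le x_i-m.
\label{eq:drift}
\end{equation}
This also holds if $x_i=m$, since then $f_i(\mathbf{x})=0$. So each new
strategy $x_i'=x_i+\epsilon f_i(\mathbf{x})$ satisfies
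\[
0\le x_i'-m\le\Bigl(1-\frac{\epsilon}{n-1}\Bigr)(x_i-m).
\]
In particular $\mathbf{x}'$ is again a state with smallest entry $m$,
and the theorem follows by induction on $t$.
\end{IEEEproof}

\begin{example}
Take the payoffs $(a,b,c,d)=(3,-7,5,2)$ used in \cite{RGMS14}, with
three mutually adjacent players at $\mathbf{x}=(0,\tfrac12,1)$. They
earn $8.5$, $1.5$ and $-9$. Player 3 has weights $\kappa_{31}=5/8$ and
$\kappa_{32}=3/8$. Thus $-f_3=13/16$, which lies between the bounds
$1/2$ and $1$ of \eqref{eq:drift}.
\end{example}

\begin{remark}\label{rem:ranking}
The games against third parties in \eqref{eq:ranking} cannot be
ignored. With $(a,b,c,d)=(4,-1,1,0)$, which is not a prisoner's
dilemma, the less cooperative player still wins each encounter because
$c>b$. Yet on a triangle in state $(0,1,1)$ the defector earns $2$ and
each cooperator earns $3$.
\end{remark}

\begin{remark}
For a prisoner's dilemma on a complete graph, the same estimate handles
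\eqref{eq:flow}. Applied at the current minimum, \eqref{eq:drift} shows
that no strategy increases. By Proposition~\ref{prop:stable} the
minimum does not decrease, so it stays equal to $m$. Then
\eqref{eq:drift} shows that $e^{t/(n-1)}(x_i(t)-m)$ never increases,
and so
\[
0\le x_i(t)-m\le e^{-t/(n-1)}(x_i(0)-m).
\]
\end{remark}

\section{Conclusion}
For the prisoner's dilemma on a complete graph, convergence to the
least cooperative strategy follows from one payoff identity and a lower
bound on one weight. Completeness is used twice: any two players have
the same other opponents, and every player observes the best earner.
The stability of consensus needs neither property. We make no claim
about convergence for general graphs and games, which is the subject of
two conjectures in \cite{GRSB19}.

\end{document}
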